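# Mini-batch Tempering of Stable Posteriors: A Converse to the Disorder Chaos Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

A posterior can be approached through a ladder of temperatures or through a ladder of growing mini-batches. We prove that on the second ladder, stability alone yields a sampling algorithm. Let $\Lambda$ be the expected sum of squared Wasserstein distances between consecutive mini-batch posteriors. Consider any well-specified model on $\{0,1\}^d$, or with smooth log-posteriors on $\mathbb R^d$, in which no single batch is too informative. We show that its posterior can be sampled in total variation, on average over the data, in time $\exp(\tilde O(\sqrt\Lambda))$ up to polynomial factors. On the cube the exponent is optimal for black-box algorithms, and no such theorem holds for the temperature ladder. It follows that disorder chaos, the standard obstruction to stable samplers, is necessary for exponential hardness. It also follows that the posterior of a noisily observed ferromagnetic Ising model can be sampled in time $\exp(\tilde O(\sqrt d))$, on every graph and at every temperature.

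## 1 Introduction

Let $\theta^*$ be drawn from a prior $\pi_0$, and let the data $X$ be divided into batches $x_1,\dots,x_L$. The posteriors
$$\pi_k=\mathrm{Law}(\theta^*\mid x_1,\dots,x_k),\qquad k=0,\dots,L,$$
form a path from the prior to the target $\pi_L$. We call it the *mini-batch ladder*. The classical alternative is the temperature ladder, whose rungs are proportional to $\pi_0(\theta)p(X\mid\theta)^{1/T}$. Li and Wong [1] used mini-batches to imitate tempered posteriors. They proposed a sampler with growing batch sizes for high-dimensional posteriors with well separated modes, but did not determine when such a sampler is efficient.

More is known about failure. A random distribution exhibits *disorder chaos* if redrawing a small fraction of the data moves it far in Wasserstein distance. Chaos rules out every sampler whose output depends stably on the data [7, 8]. Whether the absence of chaos helps is less clear. Closeness in Wasserstein distance says that a good coupling exists, but gives no way to compute it. The coupling may also fail at many rungs, and sampling in total variation leaves no room for such failures.

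In this paper we show that on the mini-batch ladder the existence of the couplings is enough. Our results are as follows.

1. **A general bound.** Suppose that consecutive posteriors can be coupled by small moves, apart from $J$ large jumps in expectation. Then a simple algorithm, which does not know the couplings, pays only a factor $e^{O(J)}$ for the jumps (Theorem 1). Optimizing the size of the moves gives time $\exp(\tilde O(\sqrt\Lambda))$ (Corollary 2). We assume no mixing and no lower bound on the weights of modes.

2. **A converse to the chaos barrier.** A posterior without disorder chaos can be sampled in total variation in time $e^{o(d)}$ (Theorem 6). The same follows from the existence of any stable sampler, even one that is accurate only in Wasserstein distance and has unbounded running time.

3. **An unconditional application.** For a ferromagnetic Ising prior on an arbitrary graph with noisily observed spins, $\Lambda=O(d\log d)$. This gives a sampler running in time $\exp(\tilde O(\sqrt d))$ (Theorem 3).

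4. **Sharpness.** On the cube the exponent is optimal up to a constant factor (Theorem 4). Along the temperature ladder, a posterior can make at most nine jumps and still require exponential time (Theorem 5).

The guarantees are averages over data drawn from the model. The running times are in general subexponential rather than polynomial. The lower bounds concern algorithms that access the likelihood by evaluating it.

## 2 Related work

The closest earlier work falls into three groups.

**Mini-batch ladders.** Adding observations gradually is the basis of Chopin's sequential Monte Carlo method [2] and of the tempering and annealing schemes in [3, 4]. Like these works, and unlike [1], we use nested batches and do not rescale their likelihood. The multimodal guarantees for sequential Monte Carlo in [5, 6] assume mixing within modes and lower bounds on their weights.

**Stability as an obstruction.** El Alaoui, Montanari and Sellke used disorder chaos to rule out stable samplers for the Sherrington–Kirkpatrick model at low temperature [7] and for shattered spherical spin glasses [8]. Ma and Schramm [9] showed that chaos is not sufficient for hardness. We prove that in Bayesian models it is necessary for exponential hardness.

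**Stability as a resource.** Coupling independence implies rapid mixing when it holds under all pinnings of the coordinates [10]. Guo, Tao and Chen [11] bound the cost of annealed Langevin dynamics by the Wasserstein action of the annealing path. This can give polynomial time, but the action charges for moving mass through regions of low density. Efthymiou [12] samples colourings by inserting edges and applying an explicit coupling. Insertion and annealing algorithms now reach the reconstruction threshold in several sparse random models [13, 14, 15], and the critical temperature of the Sherrington–Kirkpatrick model [16]. For those models they are much faster than our algorithm. Our theorem uses no structure of the model, needs couplings only along the actual data, and allows them to fail many times.

The algorithm itself is the weighted growth scheme of Rosenbluth and Rosenbluth [17], followed by importance resampling. The last step of our proof is the truncation argument of Chatterjee and Diaconis [18]. The use of model-generated data to analyse such weights goes back at least to [19]. Errors are also accumulated over many insertions in [13].

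## 3 Sampling along the mini-batch ladder

### 3.1 The algorithm

The parameter space is $\{0,1\}^d$ or $\mathbb R^d$. We write $|\cdot|$ for the Euclidean norm, so that $|\theta-\theta'|^2$ is the Hamming distance on the cube. We also write $\mu(f)=\int f\,d\mu$.

Let $\ell_k(\theta)$ be the conditional density of $x_k$ given $\theta$ and $x_{1:k-1}$. The batches need not be independent. We assume that we can sample $\pi_0$, evaluate it up to a constant, and evaluate each $\ell_k$. The symbol $\mathbb E$ averages over $(\theta^*,X)$ drawn from the model and over the randomness of the algorithm.

Fix $r\ge0$, and call a move *small* if $|\theta-\theta'|^2\le r$. For a distribution $\pi$ we use the following Markov kernel $M_\pi$, with an associated constant $V$.

- **On the cube**, stay put with probability $1/2$. Otherwise propose a uniformly random small move and apply the Metropolis rule. Here $V=\sum_{j\le r}\binom dj$, so $\log V\le r\log(ed/r)$ for $0<r\le d$.
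- **On $\mathbb R^d$**, draw $y\sim N(\theta,hI)$, and then draw $\theta'$ from the density proportional to $\pi(\theta')e^{-|y-\theta'|^2/(2h)}$. This is the proximal kernel of [20]. Here $V=e^{r/h}$.

In the second case we assume $\|\nabla^2\log\pi_k\|\le\beta$ and take $h=1/(2\beta)$. The draw of $\theta'$ is then from a strongly log-concave density with condition number at most $3$. High-accuracy polynomial-time samplers for such densities are standard [21], and we count the draw as one step. Both kernels are reversible and have spectrum in $[0,1]$.

> **Algorithm 1.** *Input:* $r$ and integers $t,N,R$.
>
> 1. Perform $R$ independent runs. In each run, draw $\theta_0\sim\pi_0$ and, for $k=1,\dots,L$, do the following.
>    - Start $N$ independent chains at $\theta_{k-1}$ and run each for $t$ steps of $M_{\pi_{k-1}}$. Call the endpoints $\zeta^1,\dots,\zeta^N$.
>    - Set $\hat\ell_k=N^{-1}\sum_i\ell_k(\zeta^i)$. Choose $\theta_k=\zeta^i$ with probability proportional to $\ell_k(\zeta^i)$.
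> 2. Give each run the weight $\prod_k\hat\ell_k$. A run in which some $\hat\ell_k$ vanishes stops with weight zero.
> 3. Output $\theta_L$ from a run chosen with probability proportional to its weight. If all weights vanish, output any point.

### 3.2 Analysis

Let $\delta_k(r)$ be the smallest probability of $|\theta-\theta'|^2>r$ over all couplings of $\pi_{k-1}$ and $\pi_k$. The *expected number of jumps* is
$$J(r)=\sum_{k=1}^L\mathbb E\,\delta_k(r).$$
To measure the information in a batch, put $G_k=\ell_k/\pi_{k-1}(\ell_k)=d\pi_k/d\pi_{k-1}$ and
$$\eta_k(b)=\mathbb E\big(\log G_k(\theta^*)-b\big)_+,\qquad \eta(b)=\sum_{k=1}^L\eta_k(b).$$
If each $\log\ell_k$ varies by at most $b$ over the parameter space, then $\eta(b)=0$.

**Theorem 1.** *Let $0<\varepsilon<1$, let $b\ge0$ satisfy $(2b+3)\eta(b)\le\varepsilon$, and let $J\ge J(r)$. Put $B=e^{b+1}$ and*
$$N=\Big\lceil \frac{BL^2(1+b)^2}{\varepsilon^2}\Big\rceil,\qquad t=\lceil8VN\rceil,\qquad R=\Big\lceil\frac4{\varepsilon^2}\,e^{4+2(1+b)J/\varepsilon}\Big\rceil .$$
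*Then the law $\hat\pi$ of the output of Algorithm 1, given $X$, satisfies*
$$\mathbb E\,\|\hat\pi-\pi_L\|_{\rm TV}\le\varepsilon .$$
*The number of steps is at most*
$$\mathrm{poly}(L,e^b,1/\varepsilon)\cdot V\cdot e^{2(1+b)J/\varepsilon}.\tag{1}$$

The proof uses three lemmas. The first shows that the kernel follows any coupling made of small moves.

**Lemma 1.** *Let $\gamma$ be a measure of total mass at most $1$ on pairs with $|\theta-\theta'|^2\le r$. Suppose that both its marginals are at most $B\pi$. If $0\le f\le1$ and $g=M_\pi^tf$, then*
$$\int|g(\theta)-g(\theta')|\,d\gamma\le\sqrt{2BV/t}.$$

*Proof.* Let $\mathcal E(g)=\pi\big(g\,(I-M_\pi)g\big)$. By the spectral theorem,
$$\mathcal E(g)\le\max_{0\le x\le1}(1-x)x^{2t}\le\frac1{2t}.$$
It therefore suffices to bound the integral by $\sqrt{4BV\mathcal E(g)}$.

On the cube,
$$\mathcal E(g)=\frac1{4V}\sum_{|\theta-\theta'|^2\le r}\min\{\pi(\theta),\pi(\theta')\}\,\big(g(\theta)-g(\theta')\big)^2 .$$
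Since $\gamma(\theta,\theta')\le B\min\{\pi(\theta),\pi(\theta')\}$, Cauchy–Schwarz gives the bound.

On $\mathbb R^d$, let $\varphi_\theta$ be the density of $N(\theta,hI)$. Let $\tilde g(y)$ be the conditional mean of $g(\theta)$ given $y$ when $\theta\sim\pi$ and $y\sim\varphi_\theta$. Put
$$a(\theta)^2=\int\big(g(\theta)-\tilde g(y)\big)^2\varphi_\theta(y)\,dy,$$
so that $\pi(a^2)=\mathcal E(g)$. For a small move, $\int\varphi_\theta^2/\varphi_{\theta'}=e^{|\theta-\theta'|^2/h}\le V$. Hence
$$|g(\theta)-g(\theta')|\le\int\big(|g(\theta)-\tilde g|+|g(\theta')-\tilde g|\big)\varphi_\theta\le a(\theta)+\sqrt V\,a(\theta').$$
Integrating against $\gamma$ gives at most $(1+\sqrt V)\sqrt{B\mathcal E(g)}\le\sqrt{4BV\mathcal E(g)}$. ∎

Now consider a single run. Normalize its weights by
$$\hat G_k=\frac{\hat\ell_k}{\pi_{k-1}(\ell_k)}=\frac1N\sum_iG_k(\zeta^i),\qquad Z_k=\prod_{j\le k}\hat G_j ,$$
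with $\hat G_k=0$ once the run has stopped. Write $P_k=M_{\pi_k}^t$.

Given $X$ and the first $k-1$ rounds, the mean of $\hat G_kf(\theta_k)$ is $P_{k-1}(G_kf)(\theta_{k-1})$. Since $P_{k-1}$ preserves $\pi_{k-1}$, induction gives
$$\mathbb E\big[Z_kf(\theta_k)\mid X\big]=\pi_k(f)\tag{2}$$
for every $f\ge0$, which may depend on $X$.

After a missed jump, a run can be far from equilibrium. The next lemma shows that its weight is nevertheless controlled by equilibrium quantities. Let $\tilde G_k$ be the value of $\hat G_k$ when, given $X$, the starting point $\theta_{k-1}$ is replaced by an exact draw from $\pi_{k-1}$.

**Lemma 2.** $\ \mathbb E[Z_L\log_+Z_L]\le\sum_{k}\mathbb E[\tilde G_k\log_+\tilde G_k]$.

*Proof.* Given $x_{1:k-1}$, the batch $x_k$ has density $\pi_{k-1}(\ell_k)$. So for every fixed $\theta$,
$$\mathbb E\big[G_k(\theta)\mid x_{1:k-1}\big]\le1.\tag{3}$$
The first $k-1$ rounds and the points $\zeta^i$ of round $k$ are generated from $x_{1:k-1}$ and independent randomness. Conditioning on them does not change the law of $x_k$. By (3), $Z_k$ is therefore a supermartingale in the filtration generated by the first $k$ batches and rounds. Hence
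$$\mathbb E[Z_L\log_+Z_L]\le\sum_k\mathbb E[Z_L\log_+\hat G_k]\le\sum_k\mathbb E[Z_{k-1}\hat G_k\log_+\hat G_k].$$
Given $X$, the variable $\hat G_k$ depends only on $\theta_{k-1}$ and fresh randomness. By (2), the $k$-th term equals $\mathbb E[\tilde G_k\log_+\tilde G_k]$. ∎

Inequality (3) has no counterpart on the temperature ladder.

**Lemma 3.** *With $\eta_k=\eta_k(b)$,*
$$\mathbb E[\tilde G_k\log_+\tilde G_k]\le(1+b)\Big(\mathbb E\,\delta_k(r)+2\eta_k+\tfrac12\sqrt{B/N}+\sqrt{2BV/t}\Big)+\eta_k .$$

*Proof.* Let $\Psi(x)=x(\log x-b)_+$. For all $x\ge0$,
$$x\log_+x\le(1+b)(x-1)_++\Psi(x).\tag{4}$$
Indeed, for $x\ge1$ put $m=\min\{\log x,b\}$. Then $x\log x-\Psi(x)=(x-1)m+m$, while $m\le b$ and $m\le x-1$.

The function $\Psi$ is convex, and given $X$ each $\zeta^i$ now has law $\pi_{k-1}$. Thus
$$\mathbb E\,\Psi(\tilde G_k)\le\mathbb E\,\pi_{k-1}\big(\Psi(G_k)\big)=\mathbb E\,\pi_k\big((\log G_k-b)_+\big)=\eta_k.\tag{5}$$

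It remains to bound $\mathbb E(\tilde G_k-1)_+$. Condition on $X$, write $P=P_{k-1}$, and put $q_k=\pi_k(G_k>B)$. Markov's inequality gives $\mathbb E q_k\le\eta_k$.

Given the starting point $\theta$, the variable $\tilde G_k$ is an average of $N$ independent terms with mean $PG_k(\theta)$. Split $G_k$ according to whether it exceeds $B$. Under $\pi_{k-1}$, the lower part has second moment at most $B$ and the upper part has mean $q_k$. Therefore
$$\mathbb E\big[\,|\tilde G_k-PG_k(\theta)|\;\big|\;X\big]\le\sqrt{B/N}+2q_k.\tag{6}$$

By reversibility, $PG_k$ is the density of $\pi_kP$ with respect to $\pi_{k-1}$. Hence
$$\tfrac12\,\pi_{k-1}(|PG_k-1|)=\sup_{0\le f\le1}\big[\pi_k(Pf)-\pi_{k-1}(Pf)\big].$$
Take a coupling of $\theta\sim\pi_{k-1}$ and $\theta'\sim\pi_k$ that attains $\delta_k(r)$. Discard the pairs with $|\theta-\theta'|^2>r$ or $G_k(\theta')>B$. They have mass at most $\delta_k(r)+q_k$. What remains satisfies the hypotheses of Lemma 1 with $\pi=\pi_{k-1}$, so
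$$\tfrac12\,\pi_{k-1}(|PG_k-1|)\le\delta_k(r)+q_k+\sqrt{2BV/t}.\tag{7}$$
Since $\mathbb E[\tilde G_k\mid X]=1$, we have $\mathbb E(\tilde G_k-1)_+=\frac12\mathbb E|\tilde G_k-1|$. Combining (4)–(7) proves the lemma. ∎

*Proof of Theorem 1.* By the choice of $t$ and $N$,
$$\sqrt{2BV/t}\le\tfrac12\sqrt{B/N}\le\frac{\varepsilon}{2L(1+b)}.$$
Lemmas 2 and 3 then give
$$\mathbb E[Z_L\log_+Z_L]\le(1+b)J+(2b+3)\eta(b)+\varepsilon\le(1+b)J+2\varepsilon .$$
With $A=4+2(1+b)J/\varepsilon$, it follows that
$$\mathbb E\big[Z_L\mathbf 1\{Z_L>e^A\}\big]\le\varepsilon/2.\tag{8}$$

Let $\bar Z$ be the average of $Z_L$ over the $R$ runs. Let $\bar Z'\le\bar Z$ be the average of $Z_L\mathbf 1\{Z_L\le e^A\}$. By (2), $\mathbb E[\bar Z\mid X]=1$ and $\mathrm{Var}(\bar Z'\mid X)\le e^A/R\le\varepsilon^2/4$. Using (8),
$$\mathbb E(\bar Z-1)_+=\mathbb E(1-\bar Z)_+\le\mathbb E\big(1-\mathbb E[\bar Z'\mid X]\big)+\mathbb E\big|\bar Z'-\mathbb E[\bar Z'\mid X]\big|\le\varepsilon .$$

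For $0\le f\le1$, let $\hat f\in[0,1]$ be the conditional mean of $f$ at the output, given the data and the runs. Then $\hat\pi(f)=\mathbb E[\hat f\mid X]$, and (2) gives $\pi_L(f)=\mathbb E[\bar Z\hat f\mid X]$. Thus
$$\pi_L(f)-\hat\pi(f)\le\mathbb E\big[(\bar Z-1)_+\mid X\big].$$
Take the supremum over $f$ and average over $X$. The algorithm makes $RLNt$ steps, which gives (1). ∎

The proof also shows that the average weight of the runs estimates the evidence $\prod_k\pi_{k-1}(\ell_k)$ with mean relative error at most $2\varepsilon$.

### 3.3 Choosing the size of the moves

Increasing $r$ raises $V$ and lowers $J(r)$. For fixed $b$ and $\varepsilon$, the time is polynomial whenever some $r$ gives polynomial $V$ and logarithmic $J(r)$. In general we balance the two terms using
$$\Lambda=\sum_{k=1}^L\mathbb E\,W_2^2(\pi_{k-1},\pi_k),$$
where $W_2^2(\mu,\nu)$ is the least mean of $|\theta-\theta'|^2$ over couplings of $\mu$ and $\nu$.

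**Corollary 2.** *Let $\varepsilon$ and $b$ be as in Theorem 1, and let $\Lambda'>0$ satisfy $\Lambda'\ge(1+b)\Lambda/\varepsilon$. Algorithm 1 achieves average error $\varepsilon$ in $\mathrm{poly}(L,e^b,1/\varepsilon)\,e^{F}$ steps, where*
$$F=3\sqrt{\Lambda'\log(ed^2/\Lambda')}\quad\text{on the cube, if }\Lambda'\le d^2,\qquad F=4\sqrt{\beta\Lambda'}\quad\text{on }\mathbb R^d .$$

*Proof.* Markov's inequality gives $J(r)\le\Lambda/r$. So the exponent in (1) is at most $\log V+2\Lambda'/r$.

On $\mathbb R^d$ we have $\log V=2\beta r$, and we take $r=\sqrt{\Lambda'/\beta}$.

On the cube, put $\lambda=\log(ed^2/\Lambda')\ge1$ and $r=\sqrt{\Lambda'/\lambda}\le d$. Then $\log(ed/r)=\frac12(1+\lambda+\log\lambda)\le\lambda$. The exponent is at most $r\lambda+2\Lambda'/r=3\sqrt{\Lambda'\lambda}$. ∎

If $\Lambda'>d^2$ on the cube, direct enumeration costs $2^d\le e^{\sqrt{\Lambda'}}$ evaluations.

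## 4 Examples

### 4.1 Ferromagnetic priors on arbitrary graphs

A prior on $\{0,1\}^d$ is *log-supermodular* if
$$\pi_0(\theta\vee\theta')\,\pi_0(\theta\wedge\theta')\ge\pi_0(\theta)\,\pi_0(\theta')\quad\text{for all }\theta,\theta'.$$
The main example is the ferromagnetic Ising model,
$$\pi_0(\theta)\propto\exp\Big(\sum_{u<v}c_{uv}\mathbf 1\{\theta_u=\theta_v\}\Big),\qquad c_{uv}\ge0 .$$
Observing its spins with noise is a classical Bayesian model [22].

The posterior is a ferromagnet with external fields of both signs. For worst-case fields, approximating its partition function is as hard as approximately counting independent sets in bipartite graphs [23]. The sampling results for random fields in [24] rely on strong fields or decay of correlations. We need neither.

Suppose that the coordinates are observed independently, with $y_u$ drawn from a channel with input $\theta^*_u$. Assume that there are functions $\phi_u$ and a constant $\sigma\ge1$ with
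$$\mathbb E[\phi_u(y_u)\mid\theta^*_u]=\theta^*_u,\qquad\mathbb E[\phi_u(y_u)^2\mid\theta^*_u]\le\sigma^2 .$$
This covers Gaussian noise and bit flips with probability below $1/2$. It also covers revealing each coordinate with a fixed positive probability, as in semi-supervised learning on a graph.

**Theorem 3.** *For every log-supermodular prior, the data can be ordered so that $\Lambda\le\sigma d(2+\log_2d)$. Given samples from the prior, the posterior can be sampled with average total variation error $\varepsilon$ in*
$$\exp\Big(O\big(\sqrt{\sigma d/\varepsilon}\;\log^{3/2}(2d/\varepsilon)\big)\Big)$$
*steps. For the ferromagnetic Ising prior no samples need be supplied, at the cost of a factor polynomial in the size of the input.*

*Proof.* Let $u_1,\dots,u_d$ be a uniformly random ordering of the coordinates, and take $x_k=(u_k,y_{u_k})$. Put
$$S(\theta)=\sum_u\theta_u,\qquad\Delta_k=\pi_k(S)-\pi_{k-1}(S).$$

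Each $\ell_k$ depends on one binary coordinate. It is therefore increasing or decreasing, and multiplying by it preserves log-supermodularity. The FKG inequality [25] states that increasing functions are nonnegatively correlated under a log-supermodular distribution. Hence $\pi_{k-1}$ and $\pi_k$ are stochastically ordered. By Strassen's theorem [26] they have a coupling in which one draw dominates the other coordinatewise. This coupling gives
$$W_2^2(\pi_{k-1},\pi_k)\le|\Delta_k|.$$

Next, the first $j$ observations already estimate $S(\theta^*)$ well. This step is in the spirit of the pinning lemma [27]. Given $\theta^*$, the statistic
$$\hat S_j=\frac dj\sum_{i\le j}\phi_{u_i}(y_{u_i})$$
has mean $S(\theta^*)$. Distinct terms have nonpositive covariance, because the sites are sampled without replacement. So $\mathbb E(\hat S_j-S(\theta^*))^2\le\sigma^2d^2/j$.

The $\Delta_k$ are martingale increments, and the posterior mean minimizes squared error. Therefore
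$$\sum_{k>j}\mathbb E\Delta_k^2\le\mathbb E\big(S(\theta^*)-\pi_j(S)\big)^2\le\frac{\sigma^2d^2}j.$$
By Cauchy–Schwarz, $\sum_{j<k\le2j}\mathbb E|\Delta_k|\le\sigma d$. Sum over $j=1,2,4,\dots$ with $j<d$, and use $|\Delta_1|\le d$. This gives the bound on $\Lambda$.

To choose $b$, note that $G_k(\theta^*)\le1/\pi_{k-1}(\theta_{u_k}=\theta^*_{u_k})$, whose mean is at most $2$. Hence $\eta(b)\le2de^{-b}$, and $b=2\log(8d/\varepsilon)$ is admissible. Corollary 2, or enumeration if $\Lambda'>d^2$, gives the running time.

Finally, the ferromagnetic Ising prior can be sampled within total variation $\delta$ in time polynomial in the input size and $1/\delta$ [28, 29]. Apply the above with $\varepsilon/2$ and take $\delta=\varepsilon/(2R)$. ∎

On planar graphs, dynamic programming over separators already takes time $e^{O(\sqrt d)}$. The same method takes $e^{\Theta(d^{2/3})}$ on the three-dimensional lattice and $e^{\Theta(d)}$ on expanders. Theorem 3 holds uniformly over graphs and couplings.

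### 4.2 A hidden sparse vector

We now show that Corollary 2 is sharp on the cube. Call an algorithm *black-box* if it learns about the likelihood only by evaluating it at parameter values of its choice. One query returns the likelihoods of all batches at that value.

**Theorem 4.** *Let $1\le s\le d/2$, $K=\binom ds\ge4$ and $0<\varepsilon\le1/3$. There is a family of models on the cube with*
$$L=O(\log K),\qquad\eta(\log3)=0,\qquad\Lambda=O(\varepsilon s\log K),$$
*such that every black-box algorithm making at most $K/4-1$ queries has average error greater than $\varepsilon$ on some member.*

For this family we may take $\Lambda'=Cs\log K$ with a constant $C\ge2$. Since $\log K\ge s\log(d/s)$, we have $\Lambda'\ge s^2$ and $\log(ed^2/\Lambda')\le4(\log K)/s$. The exponent in Section 3.3 is then $O(\log K)$. It thus matches the lower bound in $\Lambda$, in $\varepsilon$ and in the logarithmic factor.

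*Proof.* Let the prior be uniform on a set of $K$ points, and let $n\ge30\log_2K$. A model is specified by a table of bits $f_k(\theta)$, $k\le n$. The observation $x_k$ equals $f_k(\theta^*)$, flipped independently with probability $1/4$. Then $G_k\le3$. Choose the table uniformly at random.

For $\theta\ne\theta^*$, the posterior probability of $\theta$ is at most $\prod_k\sqrt{\ell_k(\theta)/\ell_k(\theta^*)}$. The factors are independent, with mean $(2+\sqrt3)/4<0.94$. Since $0.94^{30}<1/4$, the expected posterior mass of $\theta^*$ is at least $1-1/K$.

The data are uniform and independent of $\theta^*$. Given both, the entries of the table at $\theta\ne\theta^*$ are independent fair bits. Compare the algorithm with a copy run on a table whose entries at $\theta^*$ have been redrawn. The two agree until $\theta^*$ is queried, and the queries and output of the copy are independent of $\theta^*$. So an algorithm making $Q$ queries outputs $\theta^*$ with probability at most $(Q+1)/K\le1/4$. Averaged over tables,
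$$\mathbb E\,\|\hat\pi-\pi_L\|_{\rm TV}\ge1-\frac1K-\frac14\ge\frac12.\tag{9}$$

Now let the $K$ points be the vectors of weight $s$, and take $n=30\lceil\log_2K\rceil$. Precede the data by an observed coin, independent of $\theta^*$, that shows heads with probability $3\varepsilon$. On heads use the model above. On tails let the observations be independent fair bits. The posterior then moves only on heads, and any two points are within Hamming distance $2s$. Hence $\Lambda\le6\varepsilon sn$ for every table. By (9), the average error is at least $3\varepsilon/2$ for some table. ∎

### 4.3 The temperature ladder

Let $\rho_k\propto\pi_0(\theta)\,p(X\mid\theta)^{k/n}$ for $k=0,\dots,n$. On this ladder, the analogue of $J(0)$ is
$$J_{\rm temp}=\sum_{k=1}^n\mathbb E\,\|\rho_k-\rho_{k-1}\|_{\rm TV}.$$
If Theorem 1 held here, bounded $J_{\rm temp}$ and bounded density ratios would imply polynomial time.

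**Theorem 5.** *Let $d\ge16$ and $n=d^3$. For every black-box algorithm making at most $2^d/4-1$ queries, there is a model on the cube with $n$ observations, $\rho_k/\rho_{k-1}\le3$ and $J_{\rm temp}\le9$, on which the algorithm has average error greater than $1/3$.*

*Proof.* Use the random table above, without the coin and with the uniform prior on the whole cube. Let $a(\theta)$ be the fraction of indices with $f_k(\theta)=x_k$. The tempered posteriors are $\rho^u\propto e^{ua(\theta)}$ with $u=k\log3$, so $\rho_k/\rho_{k-1}\le3$.

By Hoeffding's inequality and a union bound, the following holds with probability at least $1-2e^{-d}$:
$$|a(\theta^*)-\tfrac34|\le\tfrac1d,\qquad|a(\theta)-\tfrac12|\le\tfrac1d\quad\text{for all }\theta\ne\theta^*.\tag{10}$$

On this event, write $\rho^u=w(u)\delta_{\theta^*}+(1-w(u))\nu^u$, where $\nu^u$ vanishes at $\theta^*$. Since $a(\theta^*)$ exceeds every other value by at least $1/8$, the weight $w$ is increasing and $1-w(u)\le\min\{1,2^de^{-u/8}\}$. Also
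$$\tfrac12\|\partial_u\nu^u\|_1=\tfrac12\,\nu^u\big(|a-\nu^u(a)|\big)\le\tfrac1d .$$
The total variation length of the whole path is therefore at most
$$\int_0^\infty\Big(w'(u)+\frac{1-w(u)}d\Big)du\le1+\frac{8d\log2+8}d\le8 .$$

For a fixed table, $J_{\rm temp}\le8+np$, where $p$ is the probability that (10) fails. By Markov's inequality, $J_{\rm temp}\le9$ for all but a fraction $2ne^{-d}<1/4$ of the tables. By (9), the error exceeds $1/3$ for at least a quarter of the tables. Some table has both properties. ∎

The temperature ladder hides the entire search in a single jump. By Theorem 1, the mini-batch ladder of the same models must make $\Omega(d)$ jumps.

## 5 A converse to the chaos barrier

### 5.1 Background

Disorder chaos is a statement at a coarser scale than that of single observations. One perturbs a small fixed fraction of the data and lets $d\to\infty$. So consider a sequence of models indexed by $d$ and, for each fixed $L$, a division of the data into $L$ batches. On $\mathbb R^d$, let $\beta$ be independent of $d$ and $L$. Put
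$$w_L=\limsup_{d\to\infty}\ \frac1L\sum_{k=1}^L\frac{\mathbb E\,W_2^2(\pi_{k-1},\pi_k)}d .$$
We call the sequence *stable* if $\liminf_{L\to\infty}w_L=0$, and *chaotic* otherwise.

This can be restated in terms of redrawn data, as in [7, 8]. Let $x_k'$ be a conditionally independent copy of $x_k$ given $x_{1:k-1}$, and let $\pi_k'$ be the resulting posterior. Then $\pi_{k-1}=\mathbb E[\pi_k'\mid x_{1:k}]$. Convexity of $W_2^2$ and the triangle inequality give
$$\mathbb E\,W_2^2(\pi_{k-1},\pi_k)\le\mathbb E\,W_2^2(\pi_k',\pi_k)\le4\,\mathbb E\,W_2^2(\pi_{k-1},\pi_k).\tag{11}$$

A *stable sampler* consists of maps $\mathcal A_k(x_{1:k},\omega)$, for each $L$ and $k\le L$, where $\omega$ is a random seed. We place no limit on their running time. We require
$$\mathbb E\,W_2^2\big(\mathrm{Law}(\mathcal A_k\mid x_{1:k}),\pi_k\big)=o(d)$$
and, for some numbers $v_L\to0$,
$$\mathbb E\,\big|\mathcal A_k(x_{1:k-1},x_k,\omega)-\mathcal A_k(x_{1:k-1},x_k',\omega)\big|^2\le(v_L+o(1))\,d .$$
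The triangle inequality and (11) then give $w_L\le3v_L$. Thus a chaotic sequence has no stable sampler. This is the barrier of [7, 8].

We work in the usual regime where the data carry $O(d)$ information. Precisely, we assume that there is a constant $C_0$ such that, for each fixed $L$,
$$\eta(C_0d/L)=o(1/d).\tag{12}$$
This holds, with $\eta=0$, for $O(d)$ conditionally independent observations with bounded log-likelihoods, split into nearly equal batches.

It also holds for Gaussian models $Y=\Phi(\theta^*)+N(0,I)$ in which the range of $\Phi$ has squared diameter at most $C_0d$. These include spiked matrix and tensor models. To form batches, take independent standard Gaussian vectors $z_1,\dots,z_L$ with average $\bar z$, and put $x_k=Y+\sqrt L(z_k-\bar z)$. Given $\theta^*$, the $x_k$ are independent $N(\Phi(\theta^*),LI)$ vectors whose average is $Y$. Jensen's inequality gives
$$\log G_k(\theta^*)\le\int\log\frac{\ell_k(\theta^*)}{\ell_k(\theta)}\,\pi_{k-1}(d\theta)\le\frac{C_0d}{2L}+\xi_k ,$$
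where, given $\theta^*$ and $x_{1:k-1}$, the variable $\xi_k$ is a centered Gaussian of variance at most $C_0d/L$. So $\eta(C_0d/L)$ is exponentially small in $d$.

### 5.2 The converse

**Theorem 6.** *Assume (12). If the sequence of models is stable, then for all $\varepsilon,c>0$ and all large $d$, Algorithm 1 samples the posterior with average total variation error at most $\varepsilon$ in at most $e^{cd}$ steps. In particular, this holds whenever a stable sampler exists.*

*Proof.* We may assume $\varepsilon<1$. Choose $L$ and $w$ with $w_L<w<1$. For large $d$ we have $\Lambda\le wLd$. Take
$$r=\sqrt w\,d,\qquad J=\sqrt w\,L\ge J(r),\qquad b=C_0d/L .$$
For large $d$ we have $b\ge1$, and (12) gives $(2b+3)\eta(b)\le\varepsilon$. By (1), the logarithm of the number of steps, divided by $d$, is at most
$$O(C_0/L)+\frac{\log V}d+\frac{4C_0\sqrt w}\varepsilon+o(1).$$
Here $(\log V)/d$ is at most $\sqrt w\log(e/\sqrt w)$ on the cube and equals $2\beta\sqrt w$ on $\mathbb R^d$. By stability we can take $L$ arbitrarily large and $w$ arbitrarily small, which makes the sum less than $c$. The last assertion follows from $w_L\le3v_L$. ∎

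Consequently, if a sequence of models satisfying (12) requires time $e^{\Omega(d)}$ to sample, then it is chaotic.

## 6 Conclusions and future work

We have bounded the cost of posterior sampling by a purely statistical quantity: how far the posterior moves as the mini-batch grows. The bound is sharp on the cube, and it shows that disorder chaos is necessary for exponential hardness. It rests on inequality (3), which holds because each new batch is random given the earlier ones. Theorem 5 shows that replacing batches by temperatures loses the guarantee.

The main question we leave open is whether the ferromagnetic posteriors of Theorem 3 can be sampled in polynomial time. By Theorem 4, a bound on $\Lambda$ cannot prove this alone, so monotonicity would have to be used a second time. We also do not know whether the exponent $\sqrt{\beta\Lambda}$ is optimal on $\mathbb R^d$.

Finally, if the true law of the data has density at most $C$ with respect to the model, our error bounds grow by at most a factor $C$. More serious misspecification breaks (3), and it would be useful to know what can replace it.
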